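# Structured Sparse Deep Nonnegative Matrix Factorization Converges to Nonnegative Rank Minimization as the Depth Grows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep nonnegative matrix factorization (DNMF) is often regularized by the $\ell_{2,1}$-norm or the $\ell_1$-norm of its factors in order to discard redundant features. We determine what these penalties select at large depth. Our main result is that if $Y=A_1\cdots A_N$ with nonnegative factors of arbitrary sizes, then the product of their nuclear norms is at least an explicit constant, depending only on $Y$, times $\operatorname{rank}_+(Y)^N$. Consequently, the least total $\ell_{2,1}$, $\ell_1$ or squared Frobenius penalty needed to represent $Y$ is $N\operatorname{rank}_+(Y)+O(1)$. The known spectral bounds give only the ordinary rank, which can be 3 while the nonnegative rank is arbitrarily large. We deduce that structured sparse, graph-regularized DNMF converges to nonnegative rank minimization. If the limit has nonnegative rank $r\ge1$, then almost all factors of a minimizer have exactly $r$ nonzero rows and columns and are close to partial permutation matrices. The inequality also extends the nonnegative nuclear norm bound of Fawzi and Parrilo to a sequence of bounds that converges to the nonnegative rank.**

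***Index Terms*—Deep nonnegative matrix factorization, nonnegative rank, group sparsity, nuclear norm, representation cost**

## I. Introduction

Nonnegative matrix factorization (NMF) describes data as sums of a few nonnegative parts [1]. The least number of parts that reproduces a matrix is its nonnegative rank. Deep NMF (DNMF) replaces the two factors of NMF by a longer product [2], [3]. Such a product is still a product of two nonnegative matrices, so the role of depth depends on the penalties placed on the individual factors. Guo and Zhang [4] used $\ell_1$ penalties. Yang [5] proposed the $\ell_{2,1}$-SSGDNMF model, which penalizes the Euclidean norms of the rows and adds a graph term. Its purpose is to keep or drop each latent feature as a whole, and the evidence given for it is experimental.

This raises a basic question: how many features does such a model keep, and what property of the reconstruction does it penalize?

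For factors of arbitrary sign and squared Frobenius penalties, the cost per layer tends to the rank [6]. For nonnegative factors, the rank remains a lower bound. Inserting identity matrices into an NMF shows that the nonnegative rank is an upper bound. These bounds can be arbitrarily far apart. Moreover, a nonnegative factor of small norm can be dense, very wide, and of large nonnegative rank, so a small penalty does not visibly force a narrow layer.

We prove that the upper bound is the truth, with an error independent of the depth and of all widths. We then use this to describe the minimizers of the regularized model.

### A. Contributions

(1) We prove a nuclear norm inequality for products of nonnegative matrices whose exponential rate is exactly the nonnegative rank (Theorem 1). It determines the cost of DNMF under the standard penalties up to an additive constant (Theorem 2).

(2) We show that $\ell_{2,1}$-SSGDNMF and its $\ell_1$ variant converge to least squares with a nonnegative rank penalty (Theorem 3).

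(3) We prove exact removal of features at finite depth. In almost all layers of a minimizer, the number of surviving features equals the nonnegative rank (Theorem 4). This gives a recovery guarantee (Corollary 1).

Section II fixes notation and Section III reviews related results. Section IV states the inequality, and Section V applies it to the model. Section VI discusses the scope of the results, and Section VII concludes. All proofs are in the Supplementary Material after the references.

## II. Notations

Table I lists the notation. Logarithms are natural, and $1\le q\le2$ throughout. We often use
$$\|M\|\le\|M\|_F\le\|M\|_*\le\|M\|_{2,1}\le\|M\|_{q,1}.$$

Table I: Notation

| Notation | Definition |
|---|---|
| $\Vert M\Vert$, $\Vert M\Vert_F$, $\Vert M\Vert_*$ | spectral, Frobenius and nuclear norms |
| $\Vert M\Vert_{q,1}$ | sum of the $\ell_q$-norms of the rows |
| $\Vert M\Vert_1$ | sum of the absolute values of the entries |
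| $M[S,S']$ | submatrix with rows $S$ and columns $S'$ |
| $\operatorname{rank}_+(Y)$ | least number of nonnegative rank-one matrices with sum $Y$ |
| $V_0,\dots,V_N$ | disjoint finite sets (layers); $A_t$ has rows $V_{t-1}$ and columns $V_t$ |

The elements of the layers are called nodes, and the sizes of $V_1,\dots,V_{N-1}$ are the widths. A partial permutation matrix is a $0/1$ matrix with at most one $1$ in each row and column.

The set of nonnegative matrices of nonnegative rank less than $k$ is closed, since the columns of a left factor can be normalized to sum to one. Thus, for nonzero $Y\in\mathbb R_+^{m\times n}$ and an integer $1\le k\le\operatorname{rank}_+(Y)$, the relative distance
$$\delta=\delta_k(Y)=\min\{\|Y-Y'\|_1/\|Y\|_1:\ Y'\ge0,\ \operatorname{rank}_+(Y')<k\}$$
lies in $(0,1]$. We set
$$K_k(Y)=\log\frac{16\sqrt{mn}}{\delta}+\Big(1+\frac{768^2k^2\log n}{\delta^6}\Big)\log\frac{1600k^3}{\delta}.\tag{1}$$
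Both quantities are continuous in $Y$ and unchanged by positive scaling of $Y$.

## III. Preliminaries

Without sign constraints, the least value of $\sum_t\|A_t\|_F^2$ over all factorizations $Y=A_1\cdots A_N$ is
$$N\sum_i\sigma_i(Y)^{2/N}=N\operatorname{rank}(Y)+O(1),\tag{2}$$
where $\sigma_i(Y)$ are the singular values. See [6], and [7] for a recent analysis of the resulting minimizers.

For ReLU networks, Jacot [8] placed the limiting cost per layer between a Jacobian rank and a bottleneck rank, and conjectured that it equals the latter. For nonnegative factorizations, the corresponding quantities are the rank and the nonnegative rank. Theorem 2 proves the analogous equality in this setting, with the upper bound given by the same identity-layer construction. We make no claim about ReLU networks. Jacot [9] also showed that most weight matrices are close to partial isometries when the cost per layer matches the Jacobian rank. Theorem 4(ii) is modeled on that statement, but it also covers the case in which the two ranks differ.

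At depth two, Fawzi and Parrilo [10] introduced the nonnegative nuclear norm
$$\nu_+(Y)=\inf\{\|W\|_F\|H\|_F:\ Y=WH,\ W,H\ge0\}$$
and proved that $\operatorname{rank}_+(Y)\ge(\nu_+(Y)/\|Y\|_F)^2$. This inequality can be strict. He and Gu [11] recently studied rank selection in two-factor NMF by penalizing the number of nonzero columns directly. Their recovery result assumes that the rank and nonnegative rank of the true matrix agree.

Our proofs borrow several ideas. The probabilistic reading of a nonnegative factorization is classical [12]. Splitting a long Markov chain into nearly noninteracting parts is the theme of the decomposition-separation theorem of Blackwell, Cohn and Sonin [13], although we do not use that theorem. Lemma 3 uses a form of correlated sampling [14]. The use of concavity to exclude small nonzero components is familiar from $\ell_p$ minimization with $p<1$ [15].

## IV. The Nonnegative Rank Inequality

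**Theorem 1.** *Let $Y=A_1\cdots A_N\ne0$, where the $A_t$ are nonnegative matrices of any compatible sizes. For every integer $1\le k\le\operatorname{rank}_+(Y)$,*
$$\prod_{t=1}^N\|A_t\|_*\ \ge\ e^{-K_k(Y)}\,\|Y\|_1\,k^N.\tag{3}$$

The proof views the product as a random path and assigns a real height to each node. A typical path climbs by about $N$. An entropy argument divides the heights into boundedly many bands, within each of which the path reveals little about its endpoint. Each band splits into $k$ disjoint parts that carry substantial probability, since otherwise $Y$ would be too close to nonnegative rank less than $k$. Each part then costs about one unit of nuclear norm per unit of height.

**Theorem 2.** *Let $Y\ge0$ be nonzero, $r=\operatorname{rank}_+(Y)$ and $N\ge2$. All infima below are over nonnegative factorizations $Y=A_1\cdots A_N$ of arbitrary widths.*

*(i) If $\Omega$ is $\|\cdot\|_{q,1}$, $\|\cdot\|_*$ or $\|\cdot\|_F^2$, then*
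$$\inf\sum_{t=1}^N\Omega(A_t)=rN+O(1),$$
*with an implied constant depending only on $Y$.*

*(ii) Let $\nu_N(Y)=\inf\prod_t\|A_t\|_F$ and $\beta_N(Y)=(\nu_N(Y)/\|Y\|_F)^{2/(N-1)}$. Then*
$$r\,e^{-2K_r(Y)/(N-1)}\le\beta_N(Y)\le r.$$
*In particular, $\beta_N(Y)\to r$, and $\lceil\beta_N(Y)\rceil=r$ whenever $N>1+2rK_r(Y)$.*

**Remark 1.** (i) The bound of [10] is $\beta_2(Y)$. For fixed $r$ and $\delta_r(Y)$, the rounded bound becomes exact at depth $O(\log(2mn))$.

(ii) The matrix $Y(i,j)=(i-j)^2$ of order $n\ge3$ has rank 3. Its rows have distinct supports, so the rows of any nonnegative left factor do too. Hence $\operatorname{rank}_+(Y)\ge\log_2n$. Its limiting cost per layer is 3 with signed factors, by Eq. (2), and at least $\log_2n$ with nonnegative factors.

## V. Analysis of the $\ell_{2,1}$-SSGDNMF Model

Fix data $X\in\mathbb R_+^{m\times n}$, constants $\tau>0$ and $\alpha\ge0$, and the Laplacian $L$ of a graph on the $n$ samples with positive edge weights. For nonnegative factors $A=(A_1,\dots,A_N)$, let
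$$J_N(A)=\frac12\|X-A_1\cdots A_N\|_F^2+\frac{\alpha}{2N}\operatorname{Tr}(A_NLA_N^T)+\frac\tau N\sum_{t=1}^N\|A_t\|_{q,1}.\tag{4}$$
The cases $q=2$ and $q=1$ are the $\ell_{2,1}$-SSGDNMF and $\ell_1$-SGDNMF objectives of [5], with the regularization divided by the depth. In [5] the sparsity weight of the last factor is then set to zero. We write $J_N^0$ for this variant, which omits the term $t=N$ of the sum and has $\alpha>0$.

### A. Convergence analysis

Consider the limit objectives
$$\Phi(Y)=\tfrac12\|X-Y\|_F^2+\tau\operatorname{rank}_+(Y),$$
$$\Phi^0(Y,Y_0)=\tfrac12\|X-Y-Y_0\|_F^2+\tau\operatorname{rank}_+(Y),$$
where $Y,Y_0\ge0$ and $Y_0L=0$. Both are lower semicontinuous and coercive, so both have minimizers.

The widths may depend on $N$ in any way, subject to one lower bound. For $J_N$, they are at least $\operatorname{rank}_+(Y)$ for some fixed minimizer $Y$ of $\Phi$. For $J_N^0$, they are at least $\operatorname{rank}_+(Y)+g$ for some fixed minimizer $(Y,Y_0)$ of $\Phi^0$, where $g$ is the number of connected components of the graph.

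**Theorem 3.** *(i) We have $\min J_N\le\min\Phi+O(1/N)$ and $\min J_N\to\min\Phi$. If $J_N(A)-\min J_N\to0$ along a sequence of factorizations, then their products are bounded and every limit point minimizes $\Phi$.*

*(ii) We have $\inf J_N^0\to\min\Phi^0$. If $J_N^0(A)-\inf J_N^0\to0$, then the products are bounded and every limit point equals $Y+Y_0$ for a minimizer $(Y,Y_0)$ of $\Phi^0$.*

**Remark 2.** In (ii), the graph affects the limit only through its connected components. The same limit holds with graph weight $\alpha/2$ in place of $\alpha/(2N)$. Indeed, rescaling the factors turns that objective into $J_N^0$ with $\tau$ multiplied by $N^{1/(2N-2)}$, which tends to 1.

### B. Structure of the minimizers

**Theorem 4.** *Fix $C_0$. For infinitely many $N$, let $A$ be a local minimizer of $J_N$ with $J_N(A)\le\min\Phi+C_0/N$. Suppose that the products $Y=A_1\cdots A_N$ converge to $Y^*\ne0$, and let $r=\operatorname{rank}_+(Y^*)$. For large $N$ the following hold, with constants independent of the widths.*

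*(i) $J_N(A)=\min\Phi+O(1/N)$ and $\sum_t\|A_t\|_{q,1}=rN+O(1)$.*

*(ii) There are partial permutation matrices $\Pi_t$ of rank $r$ with*
$$\sum_{t=1}^N\|A_t-\Pi_t\|_F^2=O(1).$$

*(iii) All but $O\big((N^{3/2}/\log N)^{q/(q+1)}\big)=o(N)$ factors have exactly $r$ nonzero rows and exactly $r$ nonzero columns. In particular, $\operatorname{rank}_+(Y)=r$.*

By Theorem 3, global minimizers satisfy the bound on $J_N(A)$ for a suitable $C_0$, and their products have convergent subsequences. Cutting such a minimizer at a typical layer therefore gives an NMF with exactly $r$ parts. By (i), its squared error is within $O(1/N)$ of the best possible with $r$ parts.

### C. Recovery analysis

**Corollary 1.** *Let $X_0\ge0$ have nonnegative rank $r\ge1$, and let $\sigma=\|X-X_0\|_F$. Let $\Delta$ be the Frobenius distance from $X_0$ to the matrices of nonnegative rank less than $r$. Suppose that all widths are at least $r$ and*
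$$\frac{\sigma^2}{2}<\tau<\frac{\Delta(\Delta-2\sigma)}{2r}.$$
*Then, for large $N$, every global minimizer of $J_N$ satisfies conclusions (i)–(iii) of Theorem 4 with this $r$.*

*Suppose also that $\sigma=0$ and that $X_0$ has a unique decomposition into $r$ nonnegative rank-one matrices. Then the parts obtained by cutting at layers with exactly $r$ surviving nodes converge to these matrices, up to order.*

## VI. Discussion

The choice of the $\ell_{2,1}$-norm in [5] is motivated by the view that the $\ell_1$-norm does not remove whole features. At large depth this contrast disappears: both penalties remove whole features, and both have the same limit problem.

Theorem 4(ii) also limits the hierarchy that depth can create. At most $O(\epsilon^{-2})$ factors differ from a relabeling of features by more than $\epsilon$, however many layers are used. Many small changes may still add up to a substantial one.

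The results are asymptotic and the constants are large, so they do not address the depth $N=3$ used in the experiments of [5]. Theorem 4 requires the last factor to be penalized. We do not claim that any efficient algorithm finds these minimizers, and NMF is NP-hard in general [16].

## VII. Conclusion

We proved that the standard norm penalties on a long nonnegative product measure its nonnegative rank. As a result, structured sparse DNMF at large depth selects the number of features and approaches a globally optimal NMF of that size. Some dependence of $K_k(Y)$ on $\delta$ is necessary: taking $A_t=\operatorname{diag}(1,y^{1/N})$ and $N\to\infty$ forces the constant for $k=2$ to be at least $\frac12\log(1/y)$. We do not know whether the polynomial dependence on $1/\delta$ in Eq. (1) can be made logarithmic.

## References

[1] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, pp. 788–791, 1999.

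[2] G. Trigeorgis, K. Bousmalis, S. Zafeiriou, and B. W. Schuller, "A deep matrix factorization method for learning attribute representations," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, no. 3, pp. 417–429, 2017.

[3] P. De Handschutter, N. Gillis, and X. Siebert, "Deep matrix factorizations," arXiv:2010.00380, 2020.

[4] Z. Guo and S. Zhang, "Sparse deep nonnegative matrix factorization," *Big Data Min. Anal.*, vol. 3, no. 1, pp. 13–28, 2019.

[5] W. Yang, "Structured sparse deep nonnegative matrix factorization with $\ell_{2,1}$-norm and graph regularization for clustering," manuscript.

[6] Z. Dai, M. Karzand, and N. Srebro, "Representation costs of linear neural networks: Analysis and design," in *NeurIPS*, 2021.

[7] A. Kamber and R. Parhi, "On the loss landscape geometry of regularized deep matrix factorization: Uniqueness and sharpness," arXiv:2603.27072, 2026.

[8] A. Jacot, "Implicit bias of large depth networks: A notion of rank for nonlinear functions," in *ICLR*, 2023.

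[9] A. Jacot, "Bottleneck structure in learned features: Low-dimension vs regularity tradeoff," in *NeurIPS*, 2023.

[10] H. Fawzi and P. A. Parrilo, "Lower bounds on nonnegative rank via nonnegative nuclear norms," *Math. Program.*, vol. 153, pp. 41–66, 2015.

[11] Y. He and R. Gu, "Automatic model-order selection for nonnegative matrix factorization via column $\ell_{2,0}$ regularization," arXiv:2607.24193, 2026.

[12] J. E. Cohen and U. G. Rothblum, "Nonnegative ranks, decompositions, and factorizations of nonnegative matrices," *Linear Algebra Appl.*, vol. 190, pp. 149–168, 1993.

[13] I. M. Sonin, "The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems," in *Markov Processes and Related Topics*, IMS Collections, 2008.

[14] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, no. 5, pp. 616–639, 2002.

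[15] X. Chen, F. Xu, and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, vol. 32, no. 5, pp. 2832–2852, 2010.

[16] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, no. 3, pp. 1364–1377, 2009.

[17] J. L. Doob, *Stochastic Processes*. Wiley, 1953.

## Supplementary Material

### A. A general lower bound

Fix a nonnegative factorization $Y=A_1\cdots A_N\ne0$ and an integer $1\le k\le\operatorname{rank}_+(Y)$. Put $s=\|Y\|_1$ and $\delta=\delta_k(Y)$.

A *charge* is a pair of measures $\kappa^+,\kappa^-$ on the nodes such that, for all $t$, $S\subseteq V_{t-1}$ and $S'\subseteq V_t$,
$$\|A_t[S,S']\|\le\min\{e^{x-1},2x\},\qquad x=\kappa^+(S)+\kappa^-(S').\tag{5}$$
We write $\kappa=\kappa^++\kappa^-$ and denote its total mass by $|\kappa|$.

**Proposition 1.** *Every charge satisfies $|\kappa|\ge k\,(N+\log s-K_k(Y))$.*

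We prove this in Sections B–D and apply it to two charges. For $v\in V_t$ with $t<N$, let $f_v$ be the $\ell_q$-norm of row $v$ of $A_{t+1}$. Define
$$d(x)=\frac{x(x-1)^2}{(x+1)^2},\qquad\psi(x)=x-\frac{d(x)}4.$$

**Lemma 1.** *There is a charge of mass $\sum_t\|A_t\|_*$, and there is a charge of mass $\sum_v\psi(f_v)$.*

*Proof.* Take a singular value decomposition $A_t=\sum_i\sigma_ia_ib_i^T$. Set $\kappa^+(v)=\frac12\sum_i\sigma_ia_i(v)^2$ on $V_{t-1}$ and $\kappa^-(v)=\frac12\sum_i\sigma_ib_i(v)^2$ on $V_t$, with all unspecified values zero. Then
$$\|A_t[S,S']\|\le\sum_i\sigma_i\|a_i|_S\|_2\,\|b_i|_{S'}\|_2\le x\le e^{x-1}.$$
This gives the first charge.

For the second, take $\kappa^+(v)=\psi(f_v)$ and $\kappa^-=0$. For $x>0$,
$$x-1-\log x\ge(\sqrt x-1)^2\ge\frac{(x-1)^2}{2(x+1)}\ge\frac{d(x)}2.\tag{6}$$
Thus $\psi(x)\ge\max\{1+\log x,\,x/2\}$. Also $\psi(x)/x^2$ is decreasing, because with $y=(x-1)/(x+1)$,
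$$x\frac{d}{dx}\log\frac{\psi(x)}{x^2}=-1-\frac{y(1-y^2)}{4-y^2}<0.$$
Let $F=(\sum_{v\in S}f_v^2)^{1/2}$, which bounds $\|A_t[S,S']\|$. If $F>0$, then $\sum_{v\in S}\psi(f_v)\ge\sum_{v\in S}f_v^2\psi(F)/F^2=\psi(F)$, and Eq. (5) follows. The case $F=0$ is trivial. ∎

### B. The random path

Choose a path $(Z_0,\dots,Z_N)$, with $Z_t\in V_t$, with probability $s^{-1}\prod_tA_t(Z_{t-1},Z_t)$. This is a Markov chain whose endpoints have joint law $Y/s$.

For $v\in V_t$, let $w_v$ be column $v$ of $A_1\cdots A_t$, and let $h_v$ be row $v$ of $A_{t+1}\cdots A_N$. Empty products are identity matrices. The path visits $v$ with probability $p_v=\|w_v\|_1\|h_v\|_1/s$. In Sections B–D we ignore nodes with $p_v=0$, which can only decrease $|\kappa|$.

Define the *profile* and the *height* of $v\in V_t$ by
$$\rho(v)=\frac{h_v}{\|h_v\|_1},\qquad\phi(v)=t+\frac12\log\frac{\|w_v\|_1}{\|h_v\|_1}.$$
Then $\|w_v\|_1=\sqrt{sp_v}\,e^{\phi(v)-t}$ and $\|h_v\|_1=\sqrt{sp_v}\,e^{t-\phi(v)}$. Hence
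$$\mathbb P(Z_i=v_i,\dots,Z_j=v_j)=\sqrt{p_{v_i}p_{v_j}}\;e^{\phi(v_i)-\phi(v_j)}\prod_{t=i+1}^j\big(e\,A_t(v_{t-1},v_t)\big).\tag{7}$$

Put
$$\theta_-=\frac12\log\frac{16m}{\delta s},\qquad\theta_+=N-\frac12\log\frac{16n}{\delta s}.$$
On $V_0$ we have $\phi(v)=-\frac12\log(sp_v)$, so $\phi(v)>\theta_-$ implies $p_v<\delta/(16m)$. On $V_N$ we have $\phi(v)=N+\frac12\log(sp_v)$, so $\phi(v)\le\theta_+$ implies $p_v\le\delta/(16n)$. Therefore
$$\mathbb P\big(\phi(Z_0)\le\theta_-,\ \phi(Z_N)>\theta_+\big)\ge1-\delta/8.\tag{8}$$

The vector $\rho(Z_t)$ is the conditional law of $Z_N$ given $Z_0,\dots,Z_t$, so it is a martingale. Let $T_\theta$ be the first time at which $\phi(Z_t)>\theta$, or $N$ if there is no such time. With $\mathbf e_i$ denoting a coordinate column vector, optional stopping gives
$$Y/s=\mathbb E\big[\mathbf e_{Z_0}\,\rho(Z_{T_\theta})\big].\tag{9}$$
Let $\mathcal H(\theta)\in[0,\log n]$ be the expected Shannon entropy of $\rho(Z_{T_\theta})$. For $\theta\le\theta'$, optional stopping also gives
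$$\mathcal H(\theta)-\mathcal H(\theta')=\mathbb E\,\mathrm{KL}\big(\rho(Z_{T_{\theta'}})\,\big\|\,\rho(Z_{T_\theta})\big)\ge0,\tag{10}$$
where KL is the Kullback–Leibler divergence.

**Lemma 2.** *Let $M_0,\dots,M_N$ be a martingale of probability vectors on a finite probability space, with $\mathbb E\,\mathrm{KL}(M_N\|M_0)\le\eta\le1$. Then*
$$\mathbb E\sum_j\big(\max_iM_i(j)-\min_iM_i(j)\big)\le6\sqrt\eta.$$

*Proof.* We use Doob's inequalities [17], conditionally on the information at time zero. For a nonnegative submartingale $Q_i$ with maximum $Q^*$, they state that $y\,\mathbb P(Q^*\ge y)\le\mathbb E[Q_N;Q^*\ge y]$ and $\mathbb E(Q^*)^2\le4\,\mathbb EQ_N^2$. Coordinates with $M_0(j)=0$ remain zero and are omitted.

Let $M^*(j)=\max_iM_i(j)$ and $z=\mathbb E\sum_jM^*(j)$. Divide the first inequality by $y$, integrate over $y>M_0(j)$, and sum over $j$. This gives
$$z-1\le\mathbb E\sum_jM_N(j)\log\frac{M^*(j)}{M_0(j)}\le\eta+\mathbb E\sum_jM_N(j)\log\frac{M^*(j)}{M_N(j)}\le\eta+\log z,$$
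where the last step is Jensen's inequality. By Eq. (6), $(\sqrt z-1)^2\le\eta$. Hence $z-1\le3\sqrt\eta$.

Next, $(M_0(j)-M_i(j))_+$ is a submartingale. Cauchy–Schwarz and the second inequality give
$$\mathbb E\sum_j\big(M_0(j)-\min_iM_i(j)\big)\le\Big(4\,\mathbb E\sum_j\frac{(M_0(j)-M_N(j))_+^2}{M_0(j)}\Big)^{1/2}\le\sqrt{8\eta}.$$
Here we used $y\log(y/x)-y+x\ge(x-y)_+^2/(2x)$. Adding the two bounds proves the lemma. ∎

### C. Crossing a band

For $\theta<\theta'$, the *band* is the set of nodes with $\theta<\phi\le\theta'$. For a subset $S$ of the band, the path *crosses through $S$* if there are times $i<j$ with $\phi(Z_i)\le\theta$, $\phi(Z_j)>\theta'$, and $Z_t\in S$ for all $i<t<j$. A direct jump, with $j=i+1$, counts for every $S$. Let $P(S)$ be the probability of crossing through $S$, and set
$$\eta=\Big(\frac{\delta^3}{768k}\Big)^2.$$

**Lemma 3.** *Suppose that $\theta_-\le\theta<\theta'\le\theta_+$ and $\mathcal H(\theta)-\mathcal H(\theta')\le\eta$. Then the band has disjoint subsets $S_1,\dots,S_k$ with $P(S_j)\ge\delta/(2k)$ for every $j$.*

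*Proof.* Take a Poisson process of intensity $\Lambda=16k/\delta^2$ on $\{1,\dots,n\}\times[0,1]$, independent of the path. The *label* of a probability vector $\rho$ is the set of Poisson points $(j,y)$ with $y<\rho(j)$. A node receives the label of its profile.

Given the Poisson points, let $b$ be the probability that the label of $Z_t$ is not constant for $T_\theta\le t\le T_{\theta'}$. A change of label requires a Poisson point between the minimum and maximum of some coordinate. Apply Lemma 2 to $M_i=\rho(Z_{\min\{T_\theta+i,T_{\theta'}\}})$, using Eq. (10). It shows that the mean of $b$ is at most $6\Lambda\sqrt\eta=\delta/8$.

Write $\rho=\rho(Z_{T_\theta})$, and let $\rho'$ be an independent copy. Given the Poisson points, put
$$D=\mathbb E\big[\|\rho-\rho'\|_1;\ \rho\text{ and }\rho'\text{ have the same label}\big].$$
Vectors at $\ell_1$-distance $x$ have the same label with probability $e^{-\Lambda x}$, and $xe^{-\Lambda x}\le1/(e\Lambda)$. So the mean of $\sqrt{2kD}$ is at most $\sqrt{k/\Lambda}=\delta/4$. Fix the Poisson points so that
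$$b+\sqrt{2kD}\le3\delta/8.\tag{11}$$

For a label $\gamma$ that $\rho$ takes with probability $\pi_\gamma>0$, let $\bar\rho_\gamma$ be the conditional mean of $\rho$. Let $D_\gamma$ be the contribution of this label to $D$. Then
$$\mathbb E\big[\|\rho-\bar\rho_\gamma\|_1;\text{ label }\gamma\big]\le\min\{D_\gamma/\pi_\gamma,\,2\pi_\gamma\}\le\sqrt{2D_\gamma}.$$
For any set $\Gamma$ of at most $k-1$ such labels, the matrix
$$Y'=s\sum_{\gamma\in\Gamma}\mathbb E[\mathbf e_{Z_0};\text{ label }\gamma]\;\bar\rho_\gamma$$
has nonnegative rank less than $k$. By Eq. (9) and Cauchy–Schwarz,
$$\delta\le\|Y-Y'\|_1/s\le\mathbb P(\text{the label of }\rho\text{ is not in }\Gamma)+\sqrt{2kD}.\tag{12}$$

Call the path *regular* if the event in Eq. (8) holds and its label is constant from $T_\theta$ to $T_{\theta'}$. Number the labels so that the probabilities $g_i$ of being regular with label $i$ are nonincreasing, and extend this sequence by zeros. Eqs. (8), (11) and (12) give $\sum_{i\ge k}g_i\ge\delta/2$.

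Let $S_j$ consist of the nodes of the band whose label number is congruent to $j$ modulo $k$. A regular path with such a label crosses through $S_j$. To see this, take its segment from the last visit to $\{\phi\le\theta\}$ before $T_{\theta'}$ up to time $T_{\theta'}$. All interior times of this segment lie between $T_\theta$ and $T_{\theta'}$. Hence
$$P(S_j)\ge g_j+g_{j+k}+\cdots\ge g_k+g_{2k}+\cdots\ge\frac1k\sum_{i\ge k}g_i\ge\frac\delta{2k}.\qquad∎$$

Now fix a charge, and let $\mu$ be the image of $\kappa$ under $\phi$. Call a height $\theta$ *light* if $\mu((\theta-y,\theta+y))\le4ky$ for all $y>0$. In that case,
$$\sum_v\kappa(v)e^{-|\phi(v)-\theta|}=\int_0^\infty e^{-y}\mu((\theta-y,\theta+y))\,dy\le4k.\tag{13}$$

**Lemma 4.** *If $\theta<\theta'$ are light and $S$ is a subset of the band, then*
$$P(S)\le800k^2e^{\kappa(S)-(\theta'-\theta)}.$$

*Proof.* On each layer, let $F$, $F'$ and $I_S$ be the diagonal matrices with entries $e^{\phi-\theta}1_{\phi\le\theta}$, $e^{\theta'-\phi}1_{\phi>\theta'}$ and $1_S$, respectively. Put
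$$a_t=\sum_{v\in V_{t-1}}\kappa^+(v)F(v,v),\qquad b_t=\sum_{v\in V_t}\kappa^-(v)F'(v,v),$$
$$x_t=\kappa^+(S\cap V_{t-1})+\kappa^-(S\cap V_t).$$
Then $\sum_tx_t\le\kappa(S)$. By Eq. (13), $\sum_ta_t\le4k$ and $\sum_tb_t\le4k$.

A function with values in $[0,1]$ is the average of the indicators of its superlevel sets. Thus Eq. (5) gives
$$\|FA_tF'\|\le2(a_t+b_t),\qquad\|FA_tI_S\|\le2(a_t+x_t),$$
$$\|I_SA_tF'\|\le2(x_t+b_t),\qquad e\|I_SA_tI_S\|\le e^{x_t}.$$
Sum Eq. (7) over all crossing segments whose first edge belongs to $A_u$ and whose last edge belongs to $A_t$. Since $(\sqrt{p_v})$ is a unit vector on each layer, a union bound over $u\le t$ gives
$$P(S)e^{\theta'-\theta}\le2e\sum_t(a_t+b_t)+4e^2\sum_{u<t}(a_u+x_u)(x_t+b_t)\,e^{x_{u+1}+\dots+x_{t-1}}.$$
Using $x\le e^x-1$ and telescoping, we obtain
$$\sum_{t>u}(x_t+b_t)e^{x_{u+1}+\dots+x_{t-1}}\le(1+4k)e^{x_{u+1}+\dots+x_N},$$
$$\sum_u(a_u+x_u)e^{x_{u+1}+\dots+x_N}\le(1+4k)e^{\kappa(S)}.$$
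The lemma follows because $16ek+4e^2(1+4k)^2\le800k^2$. ∎

### D. Proof of Proposition 1

Let $K'=\log(1600k^3/\delta)$. Suppose that $\theta<\theta'$ are light heights in $[\theta_-,\theta_+]$ with $\mathcal H(\theta)-\mathcal H(\theta')\le\eta$. Applying Lemma 4 to the $k$ sets of Lemma 3 gives
$$\mu((\theta,\theta'])\ge k(\theta'-\theta)-kK'.\tag{14}$$

We treat the other heights by the usual covering argument for maximal functions. Let $U$ be the union of all bounded open intervals $I$ with $\mu(I)>2k|I|$. Every height outside $U$ is light. Every component $I'$ of $U$ satisfies
$$\mu(I')\ge k|I'|.\tag{15}$$
Indeed, a compact subinterval of $I'$ is covered by finitely many of the defining intervals, all contained in $I'$. In a minimal subcover, each point is covered at most twice.

Partition $[\theta_-,\theta_+]\setminus U$ according to the value of $\lfloor\mathcal H(\theta)/\eta\rfloor$. There are at most $1+\eta^{-1}\log n$ classes. Their convex hulls are disjoint because $\mathcal H$ is monotone. Each hull $I$ satisfies $\mu(I)\ge k|I|-kK'$, as follows from Eq. (14) by letting $\theta,\theta'$ approach its endpoints within the class. For a single point the bound is trivial.

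A component of $U$ that meets a hull lies between two points of that class, so it is contained in the hull. The hulls and the remaining components of $U$ are therefore disjoint and cover $[\theta_-,\theta_+]$. With Eq. (15), this gives
$$|\kappa|\ge k(\theta_+-\theta_-)-k(1+\eta^{-1}\log n)K'=k\,(N+\log s-K_k(Y)).$$
If $\theta_+\le\theta_-$, the same bound holds because its right side is negative. ∎

### E. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Rescale each factor to have nuclear norm $k$. This leaves $K_k(Y)$ unchanged, and the new product has entry sum $s'=sk^N/\prod_t\|A_t\|_*$. Lemma 1 and Proposition 1 give $kN\ge k(N+\log s'-K_k(Y))$. This is Eq. (3). ∎

*Proof of Theorem 2.* Write $Y=WH=\sum_{j=1}^rw_jh_j$ with nonnegative terms and $\|w_j\|_2=\|h_j\|_2$. The factorization $Y=WI_r\cdots I_rH$ gives the upper bounds in (i). As in [10], the terms have nonnegative inner products, so
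$$\|W\|_F\|H\|_F=\sum_j\|w_jh_j\|_F\le\sqrt r\,\|Y\|_F.$$
Thus $\nu_N(Y)\le r^{(N-1)/2}\|Y\|_F$, which is the upper bound in (ii).

Conversely, group the factors of any factorization into consecutive pairs, with one triple if $N$ is odd. Since $\|MM'\|_*\le\|M\|_F\|M'\|_F$, Theorem 1 applied to the $\lfloor N/2\rfloor$ groups gives
$$\prod_t\|A_t\|_F\ge e^{-K_r(Y)}r^{(N-1)/2}\|Y\|_F.\tag{16}$$
This is the lower bound in (ii). The rounding claim follows from $e^{-x}\ge1-x$.

For each penalty in (i), Eq. (3) or Eq. (16) bounds $\prod_t(\Omega(A_t)/r)$ below by a positive constant depending only on $Y$. Summing the inequality $\Omega(A_t)\ge r+r\log(\Omega(A_t)/r)$ completes the proof. ∎

### F. Proof of Theorem 3

*Upper bounds.* Factor the fixed minimizer of $\Phi$ as $WI\cdots IH$, with inner dimension equal to its nonnegative rank, and pad with zeros. This gives $\min J_N\le\min\Phi+O(1/N)$. The minimum exists by coercivity.

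In (ii), represent $Y$ in the same way. The condition $Y_0L=0$ means that $Y_0=W_0H_0$, where $W_0\ge0$ and the rows of $H_0$ are the indicators of the $g$ components. Place the factorization
$$(yW_0)(yI_g)\cdots(yI_g)(y^{1-N}H_0)$$
on $g$ further nodes per hidden layer. It adds nothing to the graph term, and its other penalties vanish as $y\to0$. Hence $\inf J_N^0\le\min\Phi^0+O(1/N)$.

*Lower bounds.* Suppose that products $A_1\cdots A_N$ converge to $Y^*$, and let $r=\operatorname{rank}_+(Y^*)$. Lemma 1, Proposition 1 and the continuity of $K_r$ give, for large $N$,
$$\sum_t\|A_t\|_*\ge rN-C,\tag{17}$$
where $C$ depends only on $Y^*$. The case $r=0$ is trivial.

In (i), the products along any sequence with bounded objective values are bounded. Along a subsequence on which they converge to $Y^*$, Eq. (17) gives $\liminf J_N(A)\ge\Phi(Y^*)$. Together with the upper bound, this proves (i).

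In (ii), write $A_N=A'+A''$, where $A''$ replaces each entry by the minimum of its row over its graph component. Both matrices are nonnegative, and $A''L=0$. Each row of $A'$ vanishes somewhere in every component and has the same differences along edges as the row of $A_N$. Summing these differences along paths gives
$$\|A'\|_*^2\le n\|A'\|_F^2\le C\operatorname{Tr}(A_NLA_N^T).$$
Hence $\tau\|A'\|_*\le\frac\alpha2\operatorname{Tr}(A_NLA_N^T)+C$.

Put $Y=A_1\cdots A_{N-1}A'$ and $Y_0=A_1\cdots A_{N-1}A''$. These matrices are nonnegative, so both are bounded when the objective is. Along a subsequence on which they converge to $(Y^*,Y_0^*)$, apply Eq. (17) to this factorization of $Y$. It gives $\liminf J_N^0(A)\ge\Phi^0(Y^*,Y_0^*)$, which proves (ii). ∎

### G. Proof of Theorem 4

Throughout, $N$ is large and $C$ denotes constants independent of $N$ and the widths. Put $\lambda=\tau/N$, $G=X-Y$, and
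$$\mathcal E=1+\Big|\sum_t\|A_t\|_{q,1}-rN\Big|.$$
By Theorem 3, $J_N(A)\to\Phi(Y^*)=\min\Phi$. With Eq. (17), this gives $\mathcal E=o(N)$. We use the random path of Section B. The quantities $s$, $1/s$ and $\|G\|_F$ are bounded.

*Step 1: stationarity.* Scaling one whole factor shows that $\|A_t\|_{q,1}=c$ for $t<N$ and $\|A_N\|_{q,1}\le c$, where $c=\langle G,Y\rangle/\lambda$. Thus $c\to r$.

Let $v\in V_t$ with $1\le t\le N-2$. Scaling row $v$ of $A_{t+1}$, and separately column $v$ of $A_t$, gives
$$\lambda^{-1}\langle G,w_vh_v\rangle=f_v=\sum_{u\in V_{t-1}:\,f_u>0}A_t(u,v)^qf_u^{1-q}.\tag{18}$$
So column $v$ of $A_t$ is zero exactly when $f_v=0$. Since $f_u\le c$, we also get
$$\|A_t(\cdot,v)\|_2\le\|A_t(\cdot,v)\|_q\le Cf_v^{1/q}.\tag{19}$$

*Step 2: most row norms are near 0 or 1.* For $0\le t<N$, define
$$\varepsilon_t=\sum_{v\in V_t}d(f_v)+\|A_{t+1}\|_{q,1}-\|A_{t+1}\|_*\ \ge0.$$
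Proposition 1, applied with $k=r$ to both charges of Lemma 1, gives
$$\sum_t\varepsilon_t\le C\mathcal E.\tag{20}$$
Call $v$ *major* if $f_v>1/2$, and *minor* otherwise. The formula for $d$ gives
$$\sum_{v\in V_t\text{ minor}}f_v\le9\varepsilon_t,\qquad\sum_{v\in V_t\text{ major}}(f_v-1)^2\le C\varepsilon_t.\tag{21}$$
For $t\le N-2$, the $f_v$ in $V_t$ sum to $c$, so there are at most $2c$ major nodes. Since $c\to r$, Eq. (21) shows that there are exactly $r$ whenever $\varepsilon_t$ is below a small constant.

Let $Q=(A_{t+1}A_{t+1}^T)^{1/2}$. Row $v$ of $Q$ has Euclidean norm at most $f_v$. Its squared distance from $f_v\mathbf e_v^T$ is therefore at most $2f_v(f_v-Q(v,v))$. Sum over $v$, and use $\operatorname{Tr}Q=\|A_{t+1}\|_*$ and Eq. (21). If $P_t$ is the coordinate projection onto the major nodes of $V_t$, we get
$$\|(A_{t+1}A_{t+1}^T)^{1/2}-P_t\|_F^2\le C\varepsilon_t,\qquad\|A_{t+1}\|\le1+C\sqrt{\varepsilon_t}.\tag{22}$$
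By Eq. (20) and Cauchy–Schwarz,
$$\prod_t(1+C\sqrt{\varepsilon_t})\le e^{C\sqrt{N\mathcal E}}.\tag{23}$$

*Step 3: minor nodes carry little probability.* Let $\xi=\sqrt{\mathcal E/N}$, which tends to zero, and let
$$\mathcal T=\{1\le t\le N-2:\ \varepsilon_t\le\xi\}.$$
By Eq. (20), $N-|\mathcal T|\le C\sqrt{N\mathcal E}=o(N)$. Each layer in $\mathcal T$ has exactly $r$ major nodes. Let $\pi_t$ be the probability that $Z_t$ is minor.

For every $t\in\mathcal T$, multiply the minor rows of $A_{t+1}$ by $\xi^{-1/2}$. By Eq. (21), this increases the spectral norm by at most $9\varepsilon_t\xi^{-1/2}\le9\sqrt{\varepsilon_t}$. By Eqs. (22) and (23), the modified product has entry sum at most $e^{C\sqrt{N\mathcal E}}$. This sum equals $s\,\mathbb E\,\xi^{-R/2}$, where $R$ counts the times $t\in\mathcal T$ at which $Z_t$ is minor. Jensen's inequality now gives
$$\sum_{t\in\mathcal T}\pi_t\le\frac{C\sqrt{N\mathcal E}}{\log(N/\mathcal E)}.\tag{24}$$

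*Step 4: proof of (i).* Choose $t\in\mathcal T$ with the smallest $\pi_t$. Let $Y'$ be the sum of $w_vh_v$ over the $r$ major nodes of $V_t$. Then $\|Y-Y'\|_F\le s\pi_t$, and Eq. (18) gives $\langle G,Y-Y'\rangle\le\lambda c$. Using Eq. (24),
$$\min\Phi\le\Phi(Y')\le\frac12\|G\|_F^2+\tau r+\frac CN+\frac{C\mathcal E}{N\log^2(N/\mathcal E)}.\tag{25}$$
On the other hand,
$$\frac12\|G\|_F^2+\lambda\sum_t\|A_t\|_{q,1}\le J_N(A)\le\min\Phi+\frac{C_0}N.$$
Combining these bounds with Eq. (17) yields $\mathcal E\le C+C\mathcal E/\log^2(N/\mathcal E)$. Since $N/\mathcal E\to\infty$, we conclude that $\mathcal E\le C$. Eqs. (17) and (25) then give $J_N(A)\ge\min\Phi-C/N$. This proves (i).

*Step 5: proof of (ii).* Let $1\le t\le N-2$, and suppose that $\varepsilon=\varepsilon_{t-1}+\varepsilon_t$ is below a small constant. Let $M$ be the $r\times r$ block of $A_t$ on the major nodes. By Eqs. (19) and (21), the entries outside $M$ have squared sum at most $C\varepsilon$. Eq. (22) then gives $\|MM^T-I_r\|\le C\sqrt\varepsilon$.

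Each row of $M$ therefore has an entry of size at least $1/(2\sqrt r)$. Since $M\ge0$ and distinct rows have inner product at most $C\sqrt\varepsilon$, all other entries in that column are at most $C\sqrt\varepsilon$. The $r$ selected entries thus lie in distinct columns, and the row norms show that each is $1+O(\sqrt\varepsilon)$. Hence $\|A_t-\Pi_t\|_F^2\le C\varepsilon$ for a partial permutation matrix $\Pi_t$ of rank $r$.

By Eq. (20), only $O(1)$ factors remain, and each has bounded norm. For these, choose any $\Pi_t$ of rank $r$. One exists because every layer has at least $\operatorname{rank}_+(Y)\ge r$ nodes, by lower semicontinuity. Summing over $t$ proves (ii).

*Step 6: a second-order condition.* Let $B$ be the number of layers in $\mathcal T$ that contain a minor node with $f_v>0$. We must bound $B$, and we may assume $B\ge\sqrt N$.

Select one such node from each of these layers. By Eqs. (20), (21) and (24), the selected nodes satisfy $\sum f_v\le C$ and $\sum p_v\le C\sqrt N/\log N$. At least $B/3$ of them have both $f_v$ and $p_v$ at most three times the respective average. Keeping those in layers of one parity gives a set $\mathcal V$ of at least $B/6$ nodes, in distinct and nonadjacent layers, with
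$$p_vf_v^{1/q}\le\zeta:=\frac{C\sqrt N}{B^{1+1/q}\log N}\qquad(v\in\mathcal V).\tag{26}$$

Order $\mathcal V$ by layer. For $v<v'$, let $Y_{vv'}\ge0$ be the contribution to $Y$ of the paths through both nodes. Its entry sum is $sp_{vv'}$, where $p_{vv'}$ is the probability of visiting both. Fix a positive constant $C_1\ge s\|G\|_F$ and put $\omega=1/(4C_1mn)$. Call $v,v'$ *linked* if
$$p_{vv'}\ge\omega\lambda\sqrt{f_vf_{v'}}.$$

We claim that any $mn+1$ nodes of $\mathcal V$ include a linked pair. Choose real numbers $z_v$ on these nodes, not all zero, with $\sum_vz_vw_vh_v=0$. Eq. (18) implies $\sum_vz_vf_v=0$.

For small $y$, multiply the incoming column of each of these nodes $v$ by $(1+yz_v)^{1/(q+1)}$, and its outgoing row by $(1+yz_v)^{q/(q+1)}$. Different nodes affect different factors, and $A_N$ is unaffected. Each path through $v$ gains a factor $1+yz_v$, so the product becomes
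$$Y+y^2\sum_{v<v'}z_vz_{v'}Y_{vv'}+O(|y|^3).$$

Put $a_v=(1+yz_v)^{q/(q+1)}-1$. The norm of the outgoing row changes by $a_vf_v$. By concavity of $x^{1/q}$ and Eq. (18), the row norms of the preceding factor change in total by at most $a_vf_v/q$. The sum of these changes is at most
$$\frac{q+1}{q}a_vf_v=f_v\Big(yz_v-\frac{y^2z_v^2}{2(q+1)}\Big)+O(|y|^3).$$
Letting $y\to0$ with $N$ fixed, local minimality gives
$$\frac\lambda6\sum_vf_vz_v^2\le-\sum_{v<v'}z_vz_{v'}\langle G,Y_{vv'}\rangle\le C_1\sum_{v<v'}|z_vz_{v'}|\,p_{vv'}.$$
If no pair were linked, the right side would be at most $\frac12C_1\omega\lambda mn\sum_vf_vz_v^2=\frac\lambda8\sum_vf_vz_v^2$. This contradiction proves the claim.

*Step 7: proof of (iii).* A *chain* is an increasing sequence in $\mathcal V$ whose consecutive nodes are linked. Assign to each node the length of the longest chain ending there. Nodes with the same value are pairwise unlinked, so each value occurs at most $mn$ times. Hence there is a chain $v_1<\dots<v_\ell$ with $\ell\ge B/(6mn)\ge\sqrt N/(6mn)$.

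Let $p$ be the probability of visiting all its nodes. Since $f_{v_j}\le1$, the Markov property gives
$$(\omega\lambda)^{\ell-1}\prod_{j=1}^\ell f_{v_j}\le\prod_{j=1}^{\ell-1}p_{v_jv_{j+1}}=p\prod_{j=2}^{\ell-1}p_{v_j}.$$

The number $sp$ is the entry sum of the product in which the layer of each $v_j$ is restricted to that node. Bound the incoming column of $v_j$ by Eq. (19), its outgoing row by $f_{v_j}$, and all other factors by Eqs. (22) and (23). This gives
$$p\le e^{C\sqrt N}\prod_{j=1}^\ell\big(Cf_{v_j}^{1+1/q}\big).$$
With Eq. (26), we obtain $(\omega\lambda)^{\ell-1}\le e^{C\sqrt N}C^\ell\zeta^{\ell-2}$, that is,
$$(\omega\lambda/\zeta)^{\ell-2}\le e^{C\sqrt N}C^\ell/(\omega\lambda).$$
Since $\ell\ge\sqrt N/(6mn)$ and $\lambda=\tau/N$, taking roots gives $\lambda\le C\zeta$. Therefore
$$B\le C\,(N^{3/2}/\log N)^{q/(q+1)}.$$

Only $O(\sqrt N)$ layers lie outside $\mathcal T$. Suppose that $t-1$ and $t$ both lie in $\mathcal T$ and that neither is counted by $B$. Then $A_t$ has exactly $r$ nonzero rows and, by Eq. (18), exactly $r$ nonzero columns. Any such factor gives $\operatorname{rank}_+(Y)\le r$, and lower semicontinuity gives equality. ∎

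### H. Proof of Corollary 1

We have $\Phi(X_0)=\sigma^2/2+\tau r$. If $\operatorname{rank}_+(Y)>r$, then $\Phi(Y)\ge\tau(r+1)>\Phi(X_0)$. If $\operatorname{rank}_+(Y)<r$, then $\Phi(Y)\ge(\Delta-\sigma)^2/2>\Phi(X_0)$. So every minimizer of $\Phi$ has nonnegative rank $r$.

By Theorem 3, every sequence of global minimizers with $N\to\infty$ has a subsequence to which Theorem 4 applies with this $r$. If no uniform constants worked, we could choose a sequence violating its conclusions with constants tending to infinity, which is a contradiction.

If $\sigma=0$, then $X_0$ is the only minimizer of $\Phi$, so the products $Y$ converge to $X_0$. The $r$ parts $w_vh_v$ at the chosen layer are nonnegative and sum to $Y$, so they are bounded. Every limit point of these parts is a decomposition of $X_0$ into $r$ nonnegative matrices of rank at most one. None is zero, because $\operatorname{rank}_+(X_0)=r$. Uniqueness of the decomposition gives the claimed convergence. ∎
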